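\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=3cm,bottom=3cm,left=2.8cm,right=2.8cm]{geometry}
\usepackage{enumerate}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\co}{\operatorname{co}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Analyzing the Most Rapid Approach Property for Convex State Constrained Problems with Several State Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent{\bf Abstract.}
In the scalar problem with bilateral state constraints studied by Huong, Yao, and Yen, the optimal trajectory on a long horizon reaches the best admissible state in the least possible time. We determine what remains of this property for $n$ state variables. Let the running cost be a convex function of the state, multiplied by an arbitrary positive discount factor, and let this function attain its minimum on a closed convex state constraint set. If the velocities range over a cube and the terminal point is free, then every optimal trajectory stays outside the set of best states for at most $C_n$ times the minimal time needed to reach it, where $C_n$ depends only on $n$. The best constants satisfy $C_1=1$ and $C_2=7$, and $\ln\ln\ln C_n$ is of exact order $n$. This triply exponential growth occurs already for linear costs, polyhedral constraints, and any given discount factor. An exact turnpike theorem is also proved for fixed endpoints, long horizons, and any compact convex velocity set having the origin in its interior.

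\medskip
\noindent{\bf Keywords:} Optimal control, state constraint, maximum principle, most rapid approach, exact turnpike, discount factor.

\medskip
\noindent{\bf 2020 Mathematics Subject Classification:} 49K15, 49J15, 52A41, 91B62.
\end{quote}

\section{Introduction}

Optimal control problems with state constraints can seldom be solved in closed form. When one of them can, it is natural to ask which features of the solution belong to a whole class of problems. Huong, Yao, and Yen \cite{HYY1,HYY2} applied the maximum principle of \cite[Theorem~9.3.1]{Vinter} to several prototypes of economic growth models. The problem $(FP_3)$ of \cite{HYY2} is to minimize
\begin{equation}\label{FP3}
-\int_{t_0}^T e^{-\lambda t}(x+u)\,dt\quad\text{subject to}\quad \dot x=-au,\ \ x(t_0)=x_0,\ \ |u|\le1,\ \ |x|\le1,
\end{equation}
where $a>\lambda>0$. On a long horizon its solution reaches the state $x=1$ after the time $a^{-1}(1-x_0)$. This is the least possible time, and it depends neither on $\lambda$ nor on $T$.

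Such \textit{most rapid approach paths} are classical for one state variable; see Spence and Starrett \cite{SS} and Hartl and Feichtinger \cite{HF}. They are explained by the order of the real line. With several state variables, turnpike theorems usually assert only that optimal trajectories stay near a steady state; see the survey \cite{TZ}. Arrival in finite time has been obtained under additional structure, such as singular arcs \cite{FB} or nonsmooth tracking terms \cite{GSZ}.

In the present paper we take $n$ copies of the control system in \eqref{FP3} and couple them through a convex cost and a convex state constraint. Our question is: \textit{how much slower than the most rapid approach can the optimal approach be?} Assume that the set of best states is nonempty and the terminal point is free. We show that the ratio of the two times is bounded by a constant $C_n$ that depends only on the dimension. No smoothness, strict convexity, or growth condition is needed, and the discount factor may be any positive integrable function. The best constants satisfy
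\[
C_1=1,\qquad C_2=7,\qquad \frac n{1200}\le\ln\ln\ln C_n\le 4n\quad\text{for large }n.
\]
We also treat general convex velocity sets, fixed endpoints, and terminal costs. To our knowledge, these turnpike theorems and the values of the constants are new.

The closest earlier work is geometric. When the velocity set is a Euclidean ball, the arcs produced by our necessary conditions are \textit{self-contracted curves}. Their length was bounded by Manselli and Pucci \cite{MP} by means of the mean width; see also \cite{DDDL}. Icking, Klein, and Langetepe \cite{IKL} used the perimeter of the convex hull to find the sharp planar ratio $5.3331\ldots$ of length to chord. Argue et al.\ \cite{ABCGL}, with an argument credited to Nazarov, showed that the corresponding ratio for successive Euclidean projections onto nested convex sets is singly exponential in the dimension. We borrow the mean width and perimeter potentials and the successive projections from these papers, and a helix from \cite[Lemma~4.4]{DDD}. The theorem of Stepanov and Teplitskaya \cite{ST} on self-contracted curves in normed spaces does not cover our arcs, which may first move very far away from their final point.

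Section~\ref{Background} gives the definitions and a maximum principle. The problems are analyzed in Section~\ref{Main}, which ends with the three main theorems. Section~\ref{Conclusions} contains concluding remarks.

\section{Background Materials}\label{Background}

\subsection{Notations and Definitions}

We write $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_\infty$ for the Euclidean, sum, and maximum norms of $\R^n$, and $\bar B$ for the closed Euclidean unit ball. The distances from a point to a set in $\|\cdot\|$ and $\|\cdot\|_\infty$ are $d$ and $d_\infty$. The convex hull is denoted by $\co$, and the length of an interval $I$ by $|I|$. The following hypotheses are in force throughout.
\begin{enumerate}[\rm (H1)]
\item $U\subset\R^n$ is compact and convex, and $r\bar B\subset U\subset R\bar B$ with $r>0$.
\item $K\subset\R^n$ is closed and convex, $f:\R^n\to\R$ is convex, and the set $Z$ of minimizers of $f$ on $K$ is nonempty. We call $Z$ the \textit{turnpike}.
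\item The discount factor $w$ is integrable and positive a.e.\ on $[t_0,T]$.
\end{enumerate}
An absolutely continuous arc is \textit{admissible} if its values lie in $K$ and its derivative lies in $U$ a.e. Given $x_0\in K$, we denote by $(FP)$ the problem
\begin{equation}\label{FP}
\text{Minimize}\quad J(x)=\int_{t_0}^T w(t)f(x(t))\,dt
\end{equation}
over the admissible arcs on $[t_0,T]$ with $x(t_0)=x_0$. The problem with the additional constraint $x(T)=x_T$, where $x_T\in K$, is denoted by $(FP')$.

\begin{Definition}
For an arc $x$, let $\tau(x)$ be the Lebesgue measure of $\{t:x(t)\notin Z\}$. The constant $C_n$ is the supremum of $\tau(\bar x)/d_\infty(x_0,Z)$ over all problems $(FP)$ with $U=[-1,1]^n$ and $x_0\notin Z$, and over all their solutions $\bar x$.
\end{Definition}

For $U=[-1,1]^n$, the number $d_\infty(x_0,Z)$ is exactly the minimal time in which an admissible arc can go from $x_0$ to $Z$.

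\begin{Definition}
An absolutely continuous arc $x:[\alpha,\beta]\to\R^n$ with $\dot x\in U$ a.e.\ is \textit{directed to} $z\in\R^n$ if for a.e.\ $t$ there is a unit vector $\nu(t)$ such that
\begin{gather}
\ip{\nu(t)}{\dot x(t)}=\max_{v\in U}\ip{\nu(t)}{v},\label{dir1}\\
\ip{\nu(t)}{y-x(t)}\ge0\quad\text{for all } y\in x([t,\beta])\cup\{z\}.\label{dir2}
\end{gather}
\end{Definition}

\subsection{A Maximum Principle for Convex State Constrained Problems}

We need the maximum principle in normal form, with no restriction on the position of the endpoints in $K$. It follows from a standard exact penalty argument, which we include.

\begin{Proposition}\label{MP}
Let $\bar x$ solve $(FP)$, or let it solve $(FP')$ with $\|x_T-x_0\|<r(T-t_0)$. Then there are $p\in L^\infty([t_0,T];\R^n)$ and a set $E\subset(t_0,T)$ of full measure with the following properties.
\begin{enumerate}[\rm (i)]
\item $\ip{p(t)}{\dot{\bar x}(t)}=\max_{v\in U}\ip{p(t)}{v}$ for $t\in E$.
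\item Let $y$ be an admissible arc on $[s,t]\subset[t_0,T]$. If each of $s,t$ either lies in $E$ or is a point where $y=\bar x$, then
\begin{equation}\label{sub}
\int_s^t w\,\big(f(\bar x)-f(y)\big)\le\ip{p(s)}{y(s)-\bar x(s)}-\ip{p(t)}{y(t)-\bar x(t)}.
\end{equation}
For $(FP)$ one may also take $t=T$ and any $y(T)$, with $p(T):=0$.
\end{enumerate}
\end{Proposition}

\begin{proof}
Let $j$ be the gauge of $U$ and $D=T-t_0$. Let $Y$ be the convex set of the $W^{1,1}$ arcs in $K$ that satisfy the endpoint constraints, and put $\Pi(y)=\int_{t_0}^T(j(\dot y)-1)^+$. The set $Y$ contains an affine arc $y^0$ with $\theta:=j(\dot y^0)<1$. Given $y\in Y$ with $\delta:=\Pi(y)<D(1-\theta)$, set
\[
\sigma(t)=t_0+\frac D{D+\delta}\int_{t_0}^t\max\{1,j(\dot y)\},\qquad \hat y=y\circ\sigma^{-1},\qquad \kappa=\frac{\delta}{D(1-\theta)}.
\]
Then $\sigma$ is an increasing bijection of $[t_0,T]$, $|\sigma(t)-t|\le\delta$, and $j(\dot{\hat y})\le1+\delta/D$. Hence $(1-\kappa)\hat y+\kappa y^0$ is feasible. For $y$ near $\bar x$ in $W^{1,1}$, this arc is uniformly within $O(\delta)$ of $y$. Since $f$ is locally Lipschitz, there is $M>0$ such that $\bar x$ is a local, hence global, minimizer of the convex function $J+M\Pi$ on $Y$.

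Regard this function as a function of $\dot y\in L^1$. As $\Pi$ is continuous, the Moreau--Rockafellar sum rule gives $p\in M\partial\Pi(\dot{\bar x})\subset L^\infty$ with
\begin{equation}\label{VI}
J(y)-J(\bar x)+\int_{t_0}^T\ip p{\dot y-\dot{\bar x}}\ge0\qquad\forall y\in Y.
\end{equation}
The inclusion for $p$ implies $\int\ip p{v-\dot{\bar x}}\le0$ for every measurable $v$ with values in $U$. So (i) holds a.e. Let $E$ be the set of Lebesgue points of $p$ in $(t_0,T)$ at which it holds.

To prove (ii), extend $y$ by constants and apply \eqref{VI} to $\bar x+\chi_h(y-\bar x)\in Y$. Here $\chi_h=1$ on $[s,t]$, and $\chi_h$ falls linearly to $0$ on the adjacent intervals of length $h$. At an end where $y=\bar x$ we let $\chi_h$ drop to $0$ at once, and at $t=T$ no cutoff is needed. Letting $h\to0$ and using (i), we get \eqref{sub}.
\end{proof}

\section{Optimal Control Problems with Several State Variables}\label{Main}

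The model \eqref{FP3} with $n$ goods is to minimize
\begin{equation}\label{growth}
-\int_{t_0}^Te^{-\lambda t}\big(F(x)+\ip bu\big)dt,\qquad \dot x=-au,\ \ x(t_0)=x_0,\ \ u\in[-1,1]^n,\ \ x\in K,
\end{equation}
where $F:\R^n\to\R$ is concave. Integration by parts turns this functional into \eqref{FP} plus a function of $x(T)$, with $w(t)=e^{-\lambda t}$, $f(x)=\lambda a^{-1}\ip bx-F(x)$, and $U=[-a,a]^n$. A change of the time unit makes $a=1$. For \eqref{FP3} one has $Z=\{1\}$.

\begin{Remark}
Our question concerns the initial arcs found in \cite{HYY2}. The final arcs given there need a correction when $\rho:=\lambda^{-1}\ln\frac a{a-\lambda}<2a^{-1}$. If a trajectory leaves $x=1$ at time $s\ge T-2a^{-1}$ and descends at full speed, the derivative of its cost in $s$ is $e^{-\lambda s}-a\int_s^Te^{-\lambda t}dt$. So on long horizons the best such $s$ is $T-\rho$, not $T-2a^{-1}$. No result of \cite{HYY2} is used below.
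\end{Remark}

\subsection{Solution Existence}\label{existence}

By the Arzel\`a--Ascoli theorem and (H1)--(H2), the feasible arcs form a compact set in the uniform topology, and $J$ is continuous on it. Hence $(FP)$ has a solution, and so does $(FP')$ when it is feasible. Both problems are convex, so their $W^{1,1}$ local minimizers are global. In particular, for any function $g$, a $W^{1,1}$ local minimizer $\bar x$ of $J(x)+g(x(T))$ over the feasible arcs of $(FP)$ solves $(FP')$ with $x_T=\bar x(T)$.

\subsection{Necessary Optimality Conditions}

The conditions of this subsection do not involve the discount factor.

\begin{Lemma}\label{convex}
If $\bar x$ solves $(FP)$ or $(FP')$, then $\varphi=f\circ\bar x$ is convex. For $(FP)$ it is also nonincreasing.
\end{Lemma}

\begin{proof}
If $\varphi$ is not convex, then on some interval $(\alpha,\beta)$ it lies strictly above its chord. Replacing $\bar x$ on $[\alpha,\beta]$ by the affine arc with the same ends preserves feasibility and decreases $J$, which is impossible. For $(FP)$, the minimum of $\varphi$ is attained at $T$, since otherwise stopping at a minimum point of $\varphi$ would decrease $J$.
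\end{proof}

Let $p$ and $E$ be as in Proposition~\ref{MP}, and let $t_*$ be a minimum point of $\varphi$. For $s\in E$ and $s<s'\le t_*$, consider the arc $y(t)=\bar x(\min\{t+s'-s,t_*\})$ on $[s,t_*]$. It is admissible, $y(t_*)=\bar x(t_*)$, and $f(y)\le f(\bar x)$ by Lemma~\ref{convex}. So \eqref{sub} gives
\begin{equation}\label{half1}
\ip{p(s)}{\bar x(s')-\bar x(s)}\ge0\qquad(s\in E,\ s\le s'\le t_*).
\end{equation}
Shifting in the opposite direction, we obtain
\begin{equation}\label{half2}
\ip{-p(t)}{\bar x(t')-\bar x(t)}\ge0\qquad(t\in E,\ t_*\le t'\le t).
\end{equation}

\begin{Proposition}\label{free}
Let $\bar x$ solve $(FP)$. Then $\bar x(t)\in Z$ for $t_0+\tau(\bar x)<t\le T$, and the restriction of $\bar x$ to $[t_0,t_0+\tau(\bar x)]$ is directed to every $z\in Z$.
\end{Proposition}

\begin{proof}
The first assertion holds because $\varphi$ is nonincreasing. For $s\in E$ with $s<t_0+\tau(\bar x)$, apply \eqref{sub} on $[s,T]$ to $y\equiv z$. This gives $\ip{p(s)}{z-\bar x(s)}>0$, so $p(s)\neq0$. By (i) and \eqref{half1} with $t_*=T$, we can take $\nu=p/\|p\|$.
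\end{proof}

The two \textit{halves} of $\bar x$ at a time $t_*$ are its restriction to $[t_0,t_*]$ and its restriction to $[t_*,T]$ run backwards. For the second half, $U$ is replaced by $-U$ and $w$ is reversed in time.

\begin{Proposition}\label{fixed}
Let $\bar x$ solve $(FP')$ with $\|x_T-x_0\|<r(T-t_0)$, and let $z\in Z$. Then for some $t_*\in[t_0,T]$ one of the following statements holds.
\begin{enumerate}[\rm S1)]
\item Each half of $\bar x$ at $t_*$ solves a problem of the form $(FP)$ with the same $f$ and $K$.
\item One half is directed to $z$, and the other is directed to $\bar x(t_*)$.
\end{enumerate}
\end{Proposition}

\begin{proof}
If $p(t_*)=0$ for some $t_*\in E$, then \eqref{sub} gives S1. Otherwise, let $t_*$ minimize $\varphi$. By (i), \eqref{half1}, and \eqref{half2}, both halves are directed to $\bar x(t_*)$, with $\nu=\pm p/\|p\|$. For $s<t_*<t$ with $s,t\in E$, inequality \eqref{sub} with $y\equiv z$ yields
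\[
\ip{p(s)}{z-\bar x(s)}+\ip{-p(t)}{z-\bar x(t)}\ge0.
\]
Hence either the first term is nonnegative for all such $s$, or the second is nonnegative for all such $t$. (If $t_*\in\{t_0,T\}$, one of these alternatives is vacuous.) This is S2.
\end{proof}

\subsection{The Duration of Directed Arcs}

The next lemma is a technical tool. It says that in every time interval some point of the arc lies behind one of the hyperplanes in \eqref{dir2} by a fixed fraction of the elapsed time. To get the right order of $C_n$, we must lose only a bounded power at each step of the induction. For $0<c\le1$, put
\[
\eta_0=c\,(16n)^{-n},\qquad\eta_k=\eta_{k-1}^{35}\quad(k=1,\dots,n).
\]

\begin{Lemma}\label{tool}
Let $x:[0,L]\to\R^n$ be $1$-Lipschitz. Suppose that for $t$ in a set $E$ of full measure, $x$ is differentiable at $t$ and there is a unit vector $\nu(t)$ with
\begin{equation}\label{hyp}
\ip{\nu(t)}{\dot x(t)}\ge c,\qquad \ip{\nu(t)}{x(t')-x(t)}\ge0\quad\forall t'\in[t,L].
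\end{equation}
Then every nondegenerate segment $I\subset[0,L]$ contains points $s$ and $t\in E$ such that $\ip{\nu(t)}{x(t)-x(s)}\ge\eta_n|I|$.
\end{Lemma}

\begin{proof}
Let $Q(I)=\co\{\nu(t):t\in I\cap E\}$. For $s\in I$ and $h>0$, let $S(I,s,h)$ be the set of the convex combinations $\sum\lambda_i\nu(t_i)$, $t_i\in I\cap E$, such that
\[
\sum\lambda_i\ip{\nu(t_i)}{x(t_i)-x(s)}\ge h.
\]
This set is convex, and \eqref{hyp} implies
\begin{equation}\label{future}
\ip\xi{x(t)-x(s)}\ge h\qquad\text{for }\xi\in S(I,s,h)\text{ and }t\ge\max I.
\end{equation}
Let $V(\xi_0,\dots,\xi_j)$ be the $j$-dimensional volume of the parallelotope with edges $\xi_i-\xi_0$, with $V(\xi_0)=1$. We say that $I$ \textit{has the property} $G(j,e)$ if, for some $s\in I$, the set $S(I,s,e|I|)$ contains points with $V(\xi_0,\dots,\xi_j)\ge e$. The \textit{rank} of $I$ is the least $k$ such that all $\nu(t)$, $t\in I\cap E$, are at distance less than $\eta_k$ from one affine subspace of dimension $k$. The rank is at most $n$, and it does not increase when $I$ is shrunk. So it suffices to prove the following claim.

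\smallskip
\textit{Every segment of rank $k$ has the property $G(j,\eta_j)$ for some $j\le k$.}
\smallskip

Write $I=[\alpha,\beta]$ and $\ell=|I|$. If $k=0$, then $\ip{\nu(t)}{x(t)-x(\alpha)}\ge(c-2\eta_0)\ell/2\ge\eta_0\ell$ for $t\in E$ in the right half of $I$. Let now $I$ have rank $k\ge1$, and assume the claim for smaller ranks. Call a segment \textit{good} if it has $G(j,\eta_j)$ for some $j<k$. We may assume that $I$ is not good. Every subsegment of $I$ that is not good has rank $k$. Put $\eta=\eta_{k-1}$ and $\varepsilon=\eta_k=\eta^{35}$. We shall prove that $I$ has $G(k,\varepsilon)$.

\medskip
{\bf Step 1:} \textit{Volumes.} Let $H$ be an affine subspace as in the definition of the rank, and $P$ the orthogonal projection onto $H$. Then $\|P\xi-\xi\|\le\varepsilon$ on $Q(I)$. Let $\mu$ be the normalized Lebesgue measure on the $k$-dimensional unit ball $\Omega=P\bar B$. The volume of $\Omega$ lies between $2^k/k!$ and $2^k$, and $2^{k+1}k!\le\eta^{-1}$. For a convex set $S\subset Q(I)$ we have two facts.
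\begin{enumerate}[\rm (a)]
\item If $S$ contains points with $V(\xi_0,\dots,\xi_k)\ge\eta^4$, then $\mu(PS)\ge\eta^5$.
\item If $\mu(PS)>0$, then $S$ contains points with $V(\xi_0,\dots,\xi_k)\ge\eta\,\mu(PS)$.
\end{enumerate}
For (a), the projection changes $V$ by at most $k2^k\varepsilon\le\eta^4/2$, and a simplex has volume $V/k!$. For (b), let $v$ be the maximum of $V$ on the closure of $PS$. By Cramer's rule, $PS$ lies in a parallelotope of volume $2^kv$, so $v\ge\mu(PS)/k!$. It remains to note that $P$ does not increase $V$.

\medskip
{\bf Step 2:} \textit{A covering of $I$.} Consider the dyadic subsegments of $I$. Almost every $t\in I\cap E$ lies in the right half of arbitrarily short dyadic segments $[\alpha',\beta']$. For short ones, $\ip{\nu(t)}{x(t)-x(\alpha')}\ge c(\beta'-\alpha')/4$, so they are good. Hence the maximal good dyadic segments cover almost all of $I$. Let $\mathcal F$ be the family of their dyadic parents. Each $I'\in\mathcal F$ has rank $k$ and has $G(j,e)$ with $e=\eta_j/2$ for some $j<k$.

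Take the corresponding $s$ and $\xi_0,\dots,\xi_j$. Since the rank of $I'$ exceeds $j$, some $\nu(t)$ with $t\in I'\cap E$ is at distance at least $\eta_j$ from the affine hull of these points. Put $\xi_{j+1}=(1-e/4)\xi_0+(e/4)\nu(t)$. As $\ip{\nu(t)}{x(t)-x(s)}\ge-|I'|$, we get
\[
\xi_0,\dots,\xi_{j+1}\in S(I',s,e|I'|/2),\qquad V(\xi_0,\dots,\xi_{j+1})\ge\eta_j^3/16\ge\eta_j^4.
\]
Thus $I'$ has $G(j+1,\eta_j^4)$. Since $\eta_j^4\ge\eta_{j+1}/2$, the argument can be repeated. Therefore \textit{every $I'\in\mathcal F$ has $G(k,\eta^4)$.}

\medskip
{\bf Step 3:} \textit{The arc has a large width.} For $\xi\in\Omega$ and $t\in I$, put
\[
m_t(\xi)=\min_{t'\in[t,\beta]}\big(\ip\xi{x(t')}+\varepsilon t'\big).
\]
This function is nondecreasing in $t$. Its integral in $\xi$ plays the role of the mean width in \cite{MP}. Let $I'=[\alpha',\beta']\in\mathcal F$, and let $S=S(I',s,\eta^4|I'|)$ be given by Step~2. For $\xi\in S$ and $t'\in[\beta',\beta]$, inequality \eqref{future} gives
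\[
\ip{P\xi}{x(t')-x(s)}+\varepsilon(t'-s)\ge\ip\xi{x(t')-x(s)}\ge\eta^4|I'|.
\]
So $m_{\beta'}-m_{\alpha'}\ge\eta^4|I'|$ on $PS$, and (a) yields $\int(m_{\beta'}-m_{\alpha'})\,d\mu\ge\eta^9|I'|$. The maximal members of $\mathcal F$ do not overlap and cover almost all of $I$. Summing over them, we find $\xi_*\in\Omega$ with $m_\beta(\xi_*)-m_\alpha(\xi_*)\ge\eta^9\ell$. Hence the oscillation of $\ip{\xi_*}{x(\cdot)}$ on $I$ is at least $(\eta^9-\varepsilon)\ell\ge\eta^{10}\ell$.

\medskip
{\bf Step 4:} \textit{Conclusion.} Consider the dyadic segments of length $\delta\ell$, where $\delta$ is the power of $2$ in $[\eta^{31},2\eta^{31})$. If one of them is good, it lies in some $I'\in\mathcal F$. Then $\eta^4|I'|\ge\varepsilon\ell$, and $I$ has $G(k,\varepsilon)$ by Step~2.

Suppose that none of them is good. Let $N=\lceil2\eta^{-5}\rceil\le\eta^{-6}$. By Step~3 and continuity, there are $s_1,\dots,s_N\in I$ at which the values of $\ip{\xi_*}{x(\cdot)}$ differ pairwise by at least $\eta^{16}\ell$. Let $I_i\ni s_i$ be a dyadic segment of length $\delta\ell$. It has rank $k$, so we can successively choose $k+1$ points of $Q(I_i)$ with $V\ge\eta_0\cdots\eta_{k-1}\ge\eta^2$. By (a), $\mu(PQ(I_i))\ge\eta^5$. These $N$ measures add up to at least $2$, so the Bonferroni inequality gives $i\ne j$ with
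\[
\mu\big(PQ(I_i)\cap PQ(I_j)\big)\ge2N^{-2}\ge2\eta^{12}.
\]

Put $y=x(s_i)-x(s_j)$. If the set $\{\xi\in\Omega:|\ip\xi y|\le\eta^{30}\ell\}$ is nonempty, then the affine function $\ip\cdot y$ on $H$ has slope at least $\eta^{16}\ell/4$. A slab of half-width $h$ has $\mu$-measure at most $kh$, so this set has measure at most $4k\eta^{14}\le\eta^{12}$. After exchanging $i$ and $j$ if necessary, the convex set
\[
S=\{\xi\in Q(I_i):\ip{P\xi}y\ge\eta^{30}\ell\}
\]
therefore satisfies $\mu(PS)\ge\eta^{12}/2$. If $\xi=\sum\lambda_l\nu(t_l)\in S$ with $t_l\in I_i\cap E$, then
\[
\sum\lambda_l\ip{\nu(t_l)}{x(t_l)-x(s_j)}\ge\ip\xi y-\delta\ell\ge(\eta^{30}-\varepsilon-\delta)\ell\ge\varepsilon\ell.
\]
Thus $S\subset S(I,s_j,\varepsilon\ell)$, and (b) shows that $I$ has $G(k,\varepsilon)$.
\end{proof}

With $\eta_n=\big(c\,(16n)^{-n}\big)^{35^n}$ as above, define
\begin{equation}\label{Gamma}
\Gamma(n,c)=2\,(6/\eta_n)^{(13/\eta_n)^n},\qquad C=R^{-1}\Gamma(n,r/R).
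\end{equation}

\begin{Proposition}\label{chord}
If $x:[0,L]\to\R^n$ is directed to $z$, then $L\le C\|x(0)-z\|$.
\end{Proposition}

\begin{proof}
Dividing $x$ and $z$ by $R$, we may assume that $R=1$. Then \eqref{hyp} holds with $c=r$. Fix $d>\|x(0)-z\|$ and put $\ell_j=d\,(6/\eta_n)^j$. For each $j\ge0$ with $2\ell_j\le L$, Lemma~\ref{tool} gives $s_j,t_j\in[\ell_j,2\ell_j]$ with $\ip{\nu(t_j)}{x(t_j)-x(s_j)}\ge\eta_n\ell_j$. The points $y_j=(z-x(s_j))/\ell_j$ lie in $3\bar B$. By \eqref{dir2}, we have $\ip{\nu(t_j)}{y_j}\ge\eta_n$. For $i>j$ we have $s_i\ge t_j$, so \eqref{dir2} also gives
\[
\ip{\nu(t_j)}{y_i}\le\ell_i^{-1}\ip{\nu(t_j)}{z-x(t_j)}\le3\ell_j/\ell_i\le\eta_n/2.
\]
Hence the points $y_j$ are at mutual distances at least $\eta_n/2$. By comparison of volumes, there are at most $(13/\eta_n)^n$ of them. This gives $L\le\Gamma(n,c)\,d$.
\end{proof}

In the plane a sharp bound is available. We follow the perimeter method of \cite{IKL}, with the bounding rectangle in place of the convex hull.

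\begin{Proposition}\label{seven}
Let $U=[-1,1]^n$, and let $x:[0,L]\to\R^n$ be directed to $z$. Then $L\le|x(0)-z|$ if $n=1$, and $L\le7\|x(0)-z\|_\infty$ if $n=2$.
\end{Proposition}

\begin{proof}
We may assume that $z=0$. Put $A(t)=x([t,L])\cup\{0\}$, and fix $s$ and $y\in A(s)$. By \eqref{dir2}, for a.e.\ $t<s$ there is an index $i$ with $\nu_i(t)\ne0$ and $\nu_i(t)(y_i-x_i(t))\ge0$. By \eqref{dir1}, $\dot x_i(t)=\operatorname{sign}\nu_i(t)$. If $|y_i-x_i|$ is differentiable at $t$, its derivative is therefore $-1$. This settles the case $n=1$. For $n=2$ it shows that
\begin{equation}\label{l1}
t\mapsto\|y-x(t)\|_1\ \text{ is nonincreasing on }[0,s]\text{ whenever }y\in A(s).
\end{equation}

Let $\mathcal E=\{(\pm1,0),(0,\pm1)\}$ and $h_e(t)=\min_{y\in A(t)}\ip ey$. We claim that
\begin{equation}\label{box}
\text{for every $t$ there is $e\in\mathcal E$ with } h_e(t)=\ip e{x(t)}.
\end{equation}
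Take two distinct points $y,y'\in A(t)\setminus\{x(t)\}$, named so that $y=x(s)$ and $y'\in A(s)$ for some $s\ge t$. By \eqref{l1}, $\|y'-y\|_1<\|y'-x(t)\|_1+\|y-x(t)\|_1$. So any two nonzero vectors of $A(t)-x(t)$ have the same strict sign in some coordinate. If their first coordinates do not take both signs, \eqref{box} holds. If two of them have first coordinates of opposite signs, their second coordinates have the same strict sign. Every other nonzero vector fails to match one of these two in the first coordinate, so its second coordinate has that sign too. This proves \eqref{box}.

Each $h_e$ is nondecreasing, and $h_e\le\ip ex$. Hence $\dot h_e=\ip e{\dot x}$ a.e.\ on the set where equality holds. For a.e.\ $t$, take $e$ from \eqref{box}. If $\ip e{\nu(t)}\ne0$, then $|\ip e{\dot x(t)}|=1$ by \eqref{dir1}, so $\dot h_e(t)=1$. Otherwise $e':=\nu(t)$ belongs to $\mathcal E$, and $\dot h_{e'}(t)=1$ by \eqref{dir1}--\eqref{dir2}. Thus $\sum_e\dot h_e\ge1$ a.e. As $h_e(L)\le0$, we get $L\le-\sum_eh_e(0)$.

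Put $d=\|x(0)\|_\infty$. By \eqref{l1}, $\|x(t)\|_1\le2d$, so each of the four numbers $-h_e(0)$ is at most $2d$. By \eqref{box}, one of them is at most $d$. Hence $L\le7d$.
\end{proof}

\subsection{Parametric Examples}

\begin{Definition}
Points $y_0,\dots,y_N\in\R^n$ form a \textit{chain} if, for $k=1,\dots,N$, one has $y_k\ne y_{k-1}$ and $y_k$ is the unique point of $D_k=\co\{y_k,\dots,y_N\}$ nearest to $y_{k-1}$ in $\|\cdot\|_\infty$. The \textit{ratio} of the chain is $\sum_k\|y_k-y_{k-1}\|_\infty/\|y_0-y_N\|_\infty$.
\end{Definition}

The requirement at the index $k$ holds if there is a vector $\nu_k$ with
\begin{equation}\label{test}
\ip{\nu_k}{y_k-y_{k-1}}=\|\nu_k\|_1\|y_k-y_{k-1}\|_\infty>0,\qquad\ip{\nu_k}{y_j-y_k}>0\quad\forall j>k.
\end{equation}
At the last index it only means that the last two points differ.

\begin{Lemma}\label{realize}
Suppose that $\R^n$ contains a chain of ratio greater than $q>0$. Let $t_0<T$ and $w$ be given. In each of the following classes there is a problem $(FP)$ with $Z=\{0\}$ and $x_0\neq0$, all of whose solutions satisfy $\tau(\bar x)\ge q\,d_\infty(x_0,Z)$:
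\begin{enumerate}[\rm (a)]
\item $U=K=[-1,1]^n$, and $f$ is convex and piecewise affine;
\item $U=[-1,1]^{n+1}$, $K\subset\R^{n+1}$ is a polytope, and $f$ is linear.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) Put $t_k=t_{k-1}+\|y_k-y_{k-1}\|_\infty$. After translating and scaling the chain, we have $y_N=0$ and $t_N-t_0\le\min\{1,T-t_0\}$. Take $x_0=y_0$, and let $X_0$ be the compact set of feasible arcs. Put $J_k(x)=\int_{t_0}^Tw\,d_\infty(x,D_k)$, and let $X_k$ be the set of minimizers of $J_k$ on $X_{k-1}$. We show by induction that every $x\in X_k$ satisfies
\begin{equation}\label{lex}
x(t_k)=y_k,\qquad d_\infty(x(t),D_k)=(t_k-t)^+\quad\text{for }t\ge t_{k-1}.
\end{equation}
Since $x(t_{k-1})=y_{k-1}$, the distance in \eqref{lex} is at least $(t_k-t)^+$. Replace $x$ after $t_{k-1}$ by the arc that goes straight to $y_k$ at unit speed and then rests. This leaves $J_1,\dots,J_{k-1}$ unchanged, because their integrands vanish after $t_{k-1}$ for both arcs. So the new arc belongs to $X_{k-1}$, and it attains the lower bound. Hence $x$ attains it too. Uniqueness of the nearest point gives $x(t_k)=y_k$.

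Let $O\subset X_0$ be the relatively open set of arcs that avoid $0$ on $[t_0,t_0+q\|y_0\|_\infty]$. By \eqref{lex}, $X_N\subset O$. Put $F_N=J_N$. Suppose that all minimizers of a continuous functional $F_{k+1}$ on $X_k$ lie in $O$. As $\kappa\downarrow0$, every limit point of minimizers of $J_k+\kappa F_{k+1}$ on $X_{k-1}$ minimizes $F_{k+1}$ on $X_k$. So, for small $\kappa>0$, all minimizers of $F_k:=J_k+\kappa F_{k+1}$ on $X_{k-1}$ lie in $O$. Up to a positive factor, $F_1$ is the functional \eqref{FP} with
\[
f=\sum_{k=1}^N\kappa_k\,d_\infty(\cdot,D_k),\qquad\kappa_k>0,\quad\sum_k\kappa_k=1.
\]
This function has the required properties.

(b) The function $f$ just found is $1$-Lipschitz for $\|\cdot\|_\infty$, and $0\le f\le\|\cdot\|_\infty$. Take the polytope $\{(x,\xi):x\in[-1,1]^n,\ f(x)\le\xi\le1\}$, the cost $\xi$, and the initial point $(y_0,f(y_0))$. The solutions are the arcs $(\bar x,f(\bar x))$ with $\bar x$ as in (a), and the initial distance to the turnpike is again $\|y_0\|_\infty$.
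\end{proof}

\begin{Example}\label{planar}
For small $\varepsilon>0$, the points
\[
(-1-4\varepsilon,-1-\varepsilon),\quad(-2-4\varepsilon,-\varepsilon),\quad(-\varepsilon,2+2\varepsilon),\quad(2,\varepsilon),\quad(0,0)
\]
form a chain. Indeed, \eqref{test} holds with $\nu_1=(0,1)$, $\nu_2=(1,0)$, and $\nu_3=(0,-1)$. The ratio $(7+4\varepsilon)/(1+4\varepsilon)$ tends to $7$.
\end{Example}

In high dimensions we start from a helix with $m$ frequencies, which stays in the unit cube for a doubly exponential time. Placing it on a cone produces a third exponential.

\begin{Lemma}\label{helix}
Let $m\ge1$ and $M=\lfloor\exp(2^{2^m})\rfloor$. There are smooth maps $\zeta,\nu:[1,M]\to\R^{2m+2}$ and a point $z$ such that
\begin{gather*}
\|\dot\zeta\|_\infty\le2,\qquad\|\nu\|_1\le4,\qquad\ip\nu{\dot\zeta}\ge1/8,\qquad\|\zeta(1)-z\|_\infty\le2,\\
\ip{\nu(s)}{z-\zeta(s)}>0\ \text{ for all }s,\qquad\ip{\nu(s)}{\zeta(s')-\zeta(s)}>0\ \text{ for }s<s'.
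\end{gather*}
\end{Lemma}

\begin{proof}
Put $\theta_1=1/4$ and $\theta_{k+1}=2\theta_k^2$, so that $\Lambda:=1/\theta_{m+1}=2\cdot2^{2^m}$. Choose $0<r_1<\dots<r_m=1$ such that the numbers $b_k=2^{-k}r_k\theta_k^2$ satisfy $b_{k+1}\ge2b_k$ for $k<m$. Identify $\R^{2m+1}$ with $\mathbb C^m\times\R$ and define, for $t\in[0,\Lambda]$,
\[
\gamma(t)=\Big(\big(r_ke^{it/r_k}\big)_{k\le m},\ \theta_{m+1}t\Big),\qquad
\omega(t)=\Big(\big(2^{-k}(-1+i\theta_k)e^{it/r_k}\big)_{k\le m},\ 2^{-m-1}\Big).
\]
Then $\|\gamma\|_\infty\le1$, $\|\dot\gamma\|_\infty\le1$, $\|\omega\|_1\le2$, and $\ip\omega{\dot\gamma}=\sum_{k\le m+1}2^{-k}\theta_k\ge1/8$. We claim that
\begin{equation}\label{strict}
\ip{\omega(t)}{\gamma(t+h)-\gamma(t)}>0\qquad\text{for }h>0.
\end{equation}
The left-hand side equals $a_1+\dots+a_{m+1}$, where $a_{m+1}=2^{-m-1}\theta_{m+1}h$ and
\[
a_k=2^{-k}r_k\big(1-\cos(h/r_k)+\theta_k\sin(h/r_k)\big)\qquad(k\le m).
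\]
For $0<\theta\le1$, the function $1-\cos u+\theta\sin u$ is at least $-\theta^2/2$ on $\R$ and at least $\theta u/2$ on $[0,\pi]$. So all terms are positive if $h\le\pi r_1$. Put $r_{m+1}=\infty$. If $\pi r_k<h\le\pi r_{k+1}$, then
\[
a_1+\dots+a_k\ge-b_k,\qquad a_{k+1}\ge2^{-k-2}\theta_{k+1}h>\tfrac\pi2b_k,
\]
and the remaining terms are positive. This proves \eqref{strict}.

For $s\in[1,M]$ and $t=\ln s\le\Lambda/2$, put
\[
\zeta(s)=s\,(1,\gamma(t)),\qquad\nu(s)=\big(-\ip{\omega(t)}{\gamma(t)},\ \omega(t)\big),\qquad z=(1,\gamma(\Lambda)).
\]
Then $\dot\zeta(s)=(1,\gamma(t)+\dot\gamma(t))$ and $\ip{\nu(s)}{(1,\gamma(t'))}=\ip{\omega(t)}{\gamma(t')-\gamma(t)}$. In particular, $\ip{\nu(s)}{\zeta(s)}=0$. All the assertions now follow from \eqref{strict} and the bounds preceding it.
\end{proof}

The curve $\zeta$ does not satisfy the maximum condition for the cube. To repair this, we keep $400$ copies of it and let them satisfy that condition in turn.

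\begin{Proposition}\label{tower}
For every $m\ge1$, the space $\R^{800(m+1)}$ contains a chain of ratio greater than $\exp(2^{2^m})$.
\end{Proposition}

\begin{proof}
We use the notation of Lemma~\ref{helix}. For a large integer $N$, put $h=(M-1)/N\le1/6$ and $s_k=1+kh$. By uniform continuity, there is $\delta>0$ such that $\ip{\nu(s)}{\zeta(s')-\zeta(s)}\ge(s'-s)/16$ when $0\le s'-s\le\delta$. For $s'-s\ge\delta$ this scalar product has a positive lower bound. Hence, if $N$ is large enough,
\begin{equation}\label{gap}
\ip{\nu(s_k)}{\zeta(s_j)-\zeta(s_k)}>24h\qquad\text{whenever }j-k\ge397.
\end{equation}
For $k=1,\dots,N$, choose $\sigma_k\in\{-1,1\}^{2m+2}$ with $\ip{\nu(s_k)}{\sigma_k}=\|\nu(s_k)\|_1$, and put
\[
v_k=\zeta(s_k)-\zeta(s_{k-1})-4h\sigma_k,\qquad\text{so that }\|v_k\|_\infty\le6h.
\]
For $j=0,\dots,N$, define $y_j=(y_j^1,\dots,y_j^{400})\in(\R^{2m+2})^{400}$ by
\[
y_j^i=\begin{cases}\zeta(s_j)+\frac{4-l}3\,v_{j+l}&\text{if }i\equiv j+l\ (\mathrm{mod}\ 400),\ l\in\{1,2,3\},\ j+l\le N,\\
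\zeta(s_j)&\text{otherwise.}\end{cases}
\]
Finally, put $y_{N+1}=(z,\dots,z)$.

Fix $k\in\{1,\dots,N\}$, and let $i\equiv k\pmod{400}$. Then $y_k^i=\zeta(s_k)$ and $y_k^i-y_{k-1}^i=4h\sigma_k$. Every other block changes by at most $2h+2h$ in the maximum norm. Let $\nu_k$ equal $\nu(s_k)$ in block $i$ and zero elsewhere. Then the first part of \eqref{test} holds. The second part requires $\ip{\nu(s_k)}{y_j^i-\zeta(s_k)}>0$ for $j>k$. If $j=N+1$ or $j<k+397$, then $y_j^i$ is $z$ or $\zeta(s_j)$, and Lemma~\ref{helix} applies. For the other $j$, the inequality follows from \eqref{gap}, since $\|y_j^i-\zeta(s_j)\|_\infty\le6h$ and $\|\nu\|_1\le4$. In particular, $y_{N+1}\ne y_N$.

So $y_0,\dots,y_{N+1}$ is a chain. Its ratio is at least $4hN/(2+6h)\ge4(M-1)/3$, which exceeds $\exp(2^{2^m})$.
\end{proof}

\subsection{Turnpike Theorems}

We can now collect the results. Recall that the constant $C$ in \eqref{Gamma} depends only on $n$, $r$, and $R$.

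\begin{Theorem}\label{ThmA}
Assume {\rm (H1)--(H3)}. Every solution $\bar x$ of $(FP)$ satisfies $\tau(\bar x)\le C\,d(x_0,Z)$, and
\[
\bar x(t)\in Z\qquad\text{whenever}\quad t_0+C\,d(x_0,Z)<t\le T.
\]
\end{Theorem}

\begin{proof}
Combine Propositions~\ref{free} and~\ref{chord}, with $z$ the point of $Z$ nearest to $x_0$.
\end{proof}

\begin{Theorem}\label{ThmB}
The constants $C_n$ are finite and have the following properties.
\begin{enumerate}[\rm (a)]
\item $C_1=1$ and $C_2=7$.
\item $C_n\le\Gamma(n,n^{-1/2})$ for all $n$, and $C_n\ge\exp(2^{2^m})$ if $m\ge1$ and $n\ge800(m+1)$. Consequently, for all large $n$,
\[
\exp\exp\exp(n/1200)\le C_n\le\exp\exp\exp(4n).
\]
\item The lower bounds in {\rm (a)} and {\rm (b)} remain valid if the horizon and the discount factor are prescribed, $K=[-1,1]^n$, and $f$ is piecewise affine. With one more state variable, they remain valid for a prescribed horizon and discount factor, a linear $f$, and a polytope $K$.
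\end{enumerate}
\end{Theorem}

\begin{proof}
For the cube we have $r=1$, $R=\sqrt n$, and $d\le\sqrt n\,d_\infty$. So Theorem~\ref{ThmA} gives $C_n\le\Gamma(n,n^{-1/2})$. The upper bounds in (a) follow from Propositions~\ref{free} and~\ref{seven}. All the lower bounds follow from Lemma~\ref{realize}, applied to a chain of two points, to Example~\ref{planar}, and to the chain of Proposition~\ref{tower} completed by zero coordinates.

Finally, $\ln\Gamma(n,n^{-1/2})\le(13/\eta_n)^{n+1}$ and $\ln(1/\eta_n)=35^n\ln\big(\sqrt n\,(16n)^n\big)$. Taking $m=\lfloor n/800\rfloor-1$, we obtain
\[
\frac{\ln2}{800}\,n-O(1)\le\ln\ln\ln C_n\le n\ln35+O(\ln n).
\]
This gives the estimate displayed in (b).
\end{proof}

\begin{Theorem}\label{ThmC}
Assume {\rm (H1)--(H3)}, and put $C'=2C+RC^2$.
\begin{enumerate}[\rm (a)]
\item If $T-t_0>C'(\|x_0-z\|+\|x_T-z\|)$ for some $z\in Z$, then every solution $\bar x$ of $(FP')$ satisfies
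\[
\bar x(t)\in Z\qquad\text{whenever}\quad t_0+C\,d(x_0,Z)<t<T-C\,d(x_T,Z).
\]
For $U=[-1,1]^n$, one may replace $C\,d$ by $C_n\,d_\infty$ in this conclusion.
\item If $K$ is bounded, then for every horizon and every terminal cost $g:\R^n\to\R$, each $W^{1,1}$ local minimizer $\bar x$ of $J(x)+g(x(T))$ over the feasible arcs of $(FP)$ satisfies $\tau(\bar x)\le2C'\operatorname{diam}K$. In particular, this applies to the model \eqref{growth}.
\end{enumerate}
\end{Theorem}

\begin{proof}
(a) Since $C'\ge1/r$, Proposition~\ref{fixed} applies. Suppose that S2 holds, say with the first half directed to $z$. By Proposition~\ref{chord}, $t_*-t_0\le C\|x_0-z\|$ and
\[
T-t_*\le C\|x_T-\bar x(t_*)\|\le C\big(\|x_T-z\|+\|z-x_0\|+R(t_*-t_0)\big).
\]
Adding these estimates contradicts the assumption on $T-t_0$. The other case of S2 is symmetric. Hence S1 holds, and it remains to apply Theorem~\ref{ThmA}, or the definition of $C_n$, to the two halves.

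(b) The assertion is trivial if $T-t_0\le2C'\operatorname{diam}K$. Otherwise it follows from (a), because $\bar x$ solves $(FP')$ with $x_T=\bar x(T)$; see Subsection~\ref{existence}.
\end{proof}

\section{Conclusions}\label{Conclusions}

We have examined the most rapid approach in the example of \cite{HYY2} when the number of state variables is arbitrary. Under (H1)--(H3), optimal trajectories on long horizons still reach the turnpike exactly, in a time bounded by the initial distance times a constant that does not depend on the cost, the state constraint, or the discount factor. The approach need not be the most rapid one. For velocities in a cube and a free terminal point, the worst loss is a factor of $7$ for two state variables, and it grows triply exponentially with their number.

We do not know the value of $C_3$, or whether $n^{-1}\ln\ln\ln C_n$ has a limit. Lemma~\ref{convex} uses the fact that the velocity set does not depend on the state, so models with depreciation of capital are not covered by our theorems.

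\end{document}
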